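\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{The Worst-Case Length of H-eigenvector Continuation Curves, with and without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

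\begin{abstract}
In this paper, we estimate the length of the curve of unit positive H-eigenvectors along the linear homotopy from a positive rank-1 tensor to a nonnegative tensor of order $m\geqslant3$ and dimension $n\geqslant3$. We show that the worst-case length lies between $\frac{\pi}{2}(\frac{m-1}{2})^{n-2}$ and $\pi(n-1)(m-1)^{n-2}$, and that for $m=3$ it is $2^n$ up to a factor $O(n)$. Exponential length also occurs for sparse tensors with small integer entries. For symmetric tensors and the all-ones start, in contrast, the length is $O(n^{3/4}\log n)$ for every order, and the worst-case Hellinger length is $\sqrt n$ up to a logarithmic factor. Even for symmetric tensors, the ratio of two components can oscillate exponentially often.
\end{abstract}

\section{Introduction}

A tensor $\cA$ of order $m$ and dimension $n$ is an array of numbers $\cA_{i_1,\ldots,i_m}$ with indices in $\{1,\ldots,n\}$. Its H-eigenpairs were introduced in \cite{Lim,Qi}. A weakly irreducible nonnegative tensor has exactly one positive H-eigenpair up to scaling \cite{CPZ,FGH}. This pair is a basic object of spectral hypergraph theory \cite{CD}, where the tensors are symmetric.

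The positive H-eigenpair can be computed by a power method \cite{NQZ} or by the Newton--Noda iteration \cite{LGL}, and the eigenvalue can be approximated in polynomial time \cite{FG}. Kuo, Lin and Liu \cite{KLL} compute the pair by following the unit positive eigenvector $\bx(t)$ of $(1-t)\cA_0+t\cA$, where $\cA_0$ is a positive rank-1 tensor. Chen, Han, Yin and Zhou \cite{CHYZ} use the same homotopy; see also \cite{CZ}. It is shown in \cite{KLL} that this curve is smooth and, unlike its counterpart for Z-eigenpairs, has no turning points. On the symmetric test tensors of \cite{KLL} it is traversed in at most $11$ steps. Neither \cite{KLL} nor \cite{CHYZ} bounds its length.

We ask how far this qualitative guarantee can be made quantitative, and whether the symmetry of the test tensors matters. Call a positive tensor \emph{$K$-balanced} if its largest entry is at most $K$ times its smallest. Our results are as follows.

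\begin{itemize}
\item For \textit{general nonnegative tensors}, let $L(m,n)$ be the supremum of the length of $\bx$ over all $\cA\geqslant0$ and all positive rank-1 $\cA_0$, where $m,n\geqslant3$.
\begin{itemize}
\item[1.] We prove (Theorems \ref{upper} and \ref{lower}) that
\begin{equation}\label{main}
\frac{\pi}{2}\max\Big\{\Big(\frac{m-1}{2}\Big)^{n-2},\,2^{n-2}-2\Big\}\leqslant L(m,n)\leqslant\pi(n-1)(m-1)^{n-2}.
\end{equation}
Thus $L(3,n)=2^{n+O(\log n)}$, and $L(m,n)=\Theta(m^{n-2})$ for fixed $n$. For each $K$, the lower bound is approached by positive tensors that work for all $K$-balanced starts at once, of any rank and any norm.
\item[2.] For fixed $m$ and $K$, length $2^{\Omega(n)}$ from all $K$-balanced starts occurs for weakly irreducible tensors with at most $3n$ nonzero entries, all in $\{1,3,16\}$ (Theorem \ref{small}).
\end{itemize}
\item For \textit{symmetric nonnegative tensors} and $K$-balanced rank-1 starts:
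\begin{itemize}
\item[1.] The length is $O(\sqrt K\,n^{3/4}\log(Kn))$ with an absolute constant. In the Hellinger metric it is $O(\sqrt n\log(Kn))$, and only the logarithm can be improved (Theorem \ref{symupper} and Example \ref{diag}).
\item[2.] For $n\geqslant4$, the ratio $x_n(t)/x_{n-1}(t)$ can nevertheless make $2^{n-3}$ swings of arbitrarily large amplitude, and more when $m$ is large (Theorem \ref{symlower}).
\end{itemize}
\end{itemize}

The closest earlier lower bound that we know of concerns linear programming. Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ} constructed central paths of exponential total curvature from a piecewise linear (tropical) limit, in which two new variables double the number of oscillations. A related recursion for games appears in \cite{LS}. We take the tropical method from \cite{ABGJ}. Doubling with two variables would give only about $2^{n/2}$ here. The rates in \eqref{main} come from two other recursions. One doubles with a single variable, and the other uses Farey fractions to gain a factor of order $m^2$ with two variables. The upper bound in \eqref{main} follows the integral-geometric method of Dedieu, Malajovich and Shub \cite{DMS}.

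Section 2 collects notation and tools. Sections 3 and 4 treat general and symmetric tensors, respectively. Section 5 gives the consequences for path following, and Section 6 lists open problems.

\section{Preliminaries}

Throughout, $d=m-1\geqslant2$, $\|\cdot\|$ is the 2-norm, $\cE$ is the all-ones tensor, and $\len$ is the Euclidean length of a curve. We write $\bx^{[r]}=(x_1^r,\ldots,x_n^r)^\top$,
\[
(\cA\bx^d)_i=\sum_{i_2,\ldots,i_m}\cA_{i,i_2,\ldots,i_m}x_{i_2}\cdots x_{i_m},\qquad \cA\bx^m=\bx^\top\cA\bx^d.
\]
For $\alpha\in\mathbb Z^n_{\geqslant0}$ we put $|\alpha|=\sum\alpha_i$ and $\by^\alpha=\prod y_i^{\alpha_i}$.

\subsection{Positive H-eigenpairs}
An H-eigenpair satisfies $\cA\bx^d=\lambda\bx^{[d]}$ with $\bx\neq\mathbf0$. A tensor $\cA\geqslant0$ is weakly irreducible if the digraph with an arc $i\to j$ whenever $x_j$ occurs in $(\cA\bx^d)_i$ is strongly connected. Such a tensor has a unique positive unit eigenvector. Its eigenvalue $\rho(\cA)$ is at most $\nu$ whenever $\cA\bu^d\leqslant\nu\bu^{[d]}$ for some $\bu>0$ \cite{FGH}. We also use a standard comparison principle.

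\begin{Lemma}\label{compare}
Let $\cB\geqslant0$ and $\bb,\by,\bu>0$. If $\nu\by^{[d]}-\cB\by^d=\bb\leqslant\nu\bu^{[d]}-\cB\bu^d$, then $\by\leqslant\bu$.
\end{Lemma}
\begin{proof}
Let $\theta=\max_jy_j/u_j$ be attained at $i$. Then $b_i\geqslant\theta^d(\nu\bu^{[d]}-\cB\bu^d)_i\geqslant\theta^db_i$, so $\theta\leqslant1$.
\end{proof}

\subsection{Three classical theorems}
\begin{itemize}
\item \textit{Crofton's formula} \cite{San}. The length of a $C^1$ curve $\bx(t)$ on the unit sphere is $\pi$ times the mean, over unit vectors $\bh$, of the number of $t$ with $\bh^\top\bx(t)=0$.
\item \textit{The bihomogeneous B\'ezout theorem} \cite{MS}. On $\mathbb{CP}^{n-1}\times\mathbb{CP}^1$, the number of isolated solutions of $n$ equations of bidegrees $(d_i,e_i)$ is at most the coefficient of $X^{n-1}Y$ in $\prod_i(d_iX+e_iY)$.
\item \textit{Kober's inequality} \cite{Kob}. If $a_1,\ldots,a_m\geqslant0$ and $\Delta=\sum_{k<l}(\sqrt{a_k}-\sqrt{a_l})^2$, then
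\begin{equation}\label{kober}
\frac{\Delta}{m(m-1)}\leqslant\frac1m\sum_ka_k-\prod_ka_k^{1/m}\leqslant\frac{\Delta}{m}.
\end{equation}
\end{itemize}

\subsection{The linear homotopy}
For $\cA\geqslant0$, $\cA_0>0$ and $t\in[0,1)$, let $(\lambda(t),\bx(t))$ be the positive H-eigenpair of $(1-t)\cA_0+t\cA$ with $\|\bx(t)\|=1$. The Jacobian of the defining equations is invertible at the positive eigenpair of a weakly irreducible tensor \cite[Section 3.2]{KLL}. Hence the pair is real analytic in $t$ and continuous in $\cA$, and it extends continuously to $t=1$ if $\cA$ is weakly irreducible. Put $\nu(t)=\lambda(t)/t$, so that $\nu(t)\to\infty$ as $t\to0$.

\begin{Lemma}\label{resolvent}
Let $\cA_0=\bc\circ\bc_2\circ\cdots\circ\bc_m$ be an outer product of positive vectors. For $t\in(0,1)$, let $\by(t)$ be the positive multiple of $\bx(t)$ with $\prod_{k=2}^m\bc_k^\top\by=t/(1-t)$. Then
\begin{equation}\label{res}
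\nu\by^{[d]}-\cA\by^d=\bc.
\end{equation}
The Jacobian $J$ of the left side with respect to $\by$ is a nonsingular $M$-matrix with $J\by=d\bc$. Moreover $\nu'<0$, $\by'>0$, and $\|\by\|_m$ increases from $0$ to $\infty$.
\end{Lemma}
\begin{proof}
Dividing the eigenvalue equation by $t$ gives \eqref{res}, and Euler's identity gives $J\by=d\bc>0$. The off-diagonal entries of $J$ are nonpositive, so $J$ is a nonsingular $M$-matrix and $J^{-1}\geqslant0$. Differentiation gives $J\by'=-\nu'\by^{[d]}$. If $\nu'$ vanished somewhere, so would $\by'$, contradicting the normalization. Since $\nu\to\infty$ as $t\to0$, we get $\nu'<0$ and $\by'>0$. The limits of $\|\by\|_m$ follow from the normalization.
\end{proof}

\begin{Definition}
The curve $\bx$ makes $N$ $\varepsilon$-swings, where $0<\varepsilon<1/2$, if there are $t_0<\cdots<t_N$ at which $x_n$ lies alternately in $[0,\varepsilon]$ and in $[1-\varepsilon,1]$.
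\end{Definition}

Since $\arcsin x_n$ is 1-Lipschitz for the spherical distance, such a curve satisfies
\begin{equation}\label{swing}
\len(\bx)\geqslant N\big(\arcsin(1-\varepsilon)-\arcsin\varepsilon\big).
\end{equation}

\section{The length for general nonnegative tensors}

\subsection{The upper bound}

\begin{Theorem}\label{upper}
Let $\cA\geqslant0$ and let $\cA_0$ be a positive rank-1 tensor. If $\bh^\top\bx(0)\neq0$, then $\bh^\top\bx(t)$ has at most $(n-1)d^{n-2}$ zeros in $(0,1)$. Consequently, $\len(\bx)\leqslant\pi(n-1)d^{n-2}$.
\end{Theorem}
\begin{proof}
By Lemma \ref{resolvent}, distinct zeros give distinct solutions $(\bx(t),\nu(t))$ of
\[
\bh^\top\bx=0,\qquad c_1(\nu\bx^{[d]}-\cA\bx^d)_i=c_i(\nu\bx^{[d]}-\cA\bx^d)_1\quad(2\leqslant i\leqslant n)
\]
in $\mathbb{CP}^{n-1}\times\mathbb{CP}^1$. We show that these solutions are isolated. At a nearby complex solution, $\nu\bx^{[d]}-\cA\bx^d$ is a nonzero multiple of $\bc$, so $\bx$ can be rescaled to a solution of \eqref{res} near $\by(t)$. Since $J$ is invertible, the solutions of \eqref{res} there form a holomorphic curve $Y(\nu)$. The function $\bh^\top Y(\nu)$ is not identically zero, for otherwise the analytic function $\bh^\top\bx(t)$ would vanish on $[0,1)$. Its zeros are therefore isolated.

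The coefficient of $X^{n-1}Y$ in $X(dX+Y)^{n-1}$ is $(n-1)d^{n-2}$. The B\'ezout theorem and Crofton's formula complete the proof.
\end{proof}

In particular, $\bx(t)$ converges as $t\to1$ for every $\cA\geqslant0$. The isolatedness hypothesis in \cite[Section 3.2]{KLL} is not needed for convergence.

\subsection{From piecewise linear functions to tensors}

\begin{Definition}
A scheme consists of $n$ rows. Row $i$ has a number $\theta_i\in[0,\infty]$, a set $S_i$ of vectors $\alpha\in\mathbb Z^n_{\geqslant0}$ supported on $\{1,\ldots,i-1\}$ with $1\leqslant|\alpha|\leqslant d$, and real weights $w_{i\alpha}$ for $\alpha\in S_i$. We require $\theta_1=\infty$. For $\tau\geqslant0$, put $\kappa_i=\min\{\tau,\theta_i\}$ and define recursively
\begin{equation}\label{value}
v_i(\tau)=\max\Big\{\frac{\kappa_i}{d},\ \max_{\alpha\in S_i}\frac{\kappa_i+w_{i\alpha}+\alpha^\top\bv(\tau)}{|\alpha|}\Big\},\qquad\mu_i=mv_i-\kappa_i.
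\end{equation}
The scheme is descending at $\tau$ if $\mu_k<\mu_i$ whenever $\alpha_i>0$ for some $\alpha\in S_k$.
\end{Definition}

\begin{Lemma}\label{transfer}
Fix a scheme, $K\geqslant1$ and $0\leqslant\tau_0<\cdots<\tau_N$. There is a constant $C$ such that for every sufficiently large $Q$ there is a positive tensor $\cA$ with the following property. For every $K$-balanced $\cA_0$, there are $0<t_0<\cdots<t_N\leqslant1$ such that $\bx(t_j)$ is a multiple of a vector $\by$ with
\[
C^{-1}Q^{v_i(\tau_j)}\leqslant y_i\leqslant CQ^{v_i(\tau_j)}\qquad(1\leqslant i\leqslant n).
\]
If the scheme is descending at every $\tau_j$, then $\cA$ can be taken symmetric.
\end{Lemma}
\begin{proof}
Let $M_{i\alpha}(\by)=Q^{w_{i\alpha}}\by^\alpha y_i^{m-|\alpha|}$ and
\[
F_i(\by)=(1-Q^{-\theta_i})y_i^m+\sum_{\alpha\in S_i}M_{i\alpha}(\by).
\]
In the general case, choose $\cB\geqslant0$ with $y_i(\cB\by^d)_i=F_i(\by)$. In the descending case, let $\cB$ be the symmetric tensor with $\cB\by^m=\sum_iF_i(\by)$. For $\nu=1+Q^{-\tau}$, the $i$th equation of $\nu\by^{[d]}-\cB\by^d=\bb$, multiplied by $y_i$, is
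\begin{equation}\label{row}
(Q^{-\tau}+Q^{-\theta_i})y_i^m=b_iy_i+\sum_{\alpha\in S_i}\beta_\alpha M_{i\alpha}(\by)+G_i(\by).
\end{equation}
In the general case $\beta_\alpha=1$ and $G_i=0$. In the symmetric case $\beta_\alpha=1-|\alpha|/m\geqslant1/m$ and $G_i=\sum_{k>i}\sum_{\alpha\in S_k}(\alpha_i/m)M_{k\alpha}$. The coefficient on the left lies in $[Q^{-\kappa_i},2Q^{-\kappa_i}]$.

Let $\tau=\tau_j$ and $\bb\in[1,K]^n$, and suppose that $\by>0$ solves \eqref{row}. Keeping one term on the right gives $2y_i^d\geqslant Q^{\kappa_i}$ and $2my_i^{|\alpha|}\geqslant Q^{\kappa_i+w_{i\alpha}}\by^\alpha$. By induction, $y_i\geqslant(2m)^{-i}Q^{v_i}$.

For the upper estimate, put $\Gamma=K+1+\max_i|S_i|$ and $u_i=\Gamma^iQ^{v_i}$. At $\bu$, the left side of \eqref{row} is at least $\Gamma^{im}Q^{\mu_i}$. By \eqref{value}, $u_i$ and each $M_{i\alpha}(\bu)$ are at most $\Gamma^{im-1}Q^{\mu_i}$. In the descending case this also gives $G_i(\bu)=o(Q^{\mu_i})$ as $Q\to\infty$. Hence, for large $Q$,
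\begin{equation}\label{super}
\nu\bu^{[d]}-\cB\bu^d\geqslant K\mathbf1,
\end{equation}
and Lemma \ref{compare} gives $\by\leqslant\bu$.

Now take $\bu$ for $\tau=\tau_N$, and set $\cA=\cB+\eta\cE$ with $\eta=\|\bu\|_1^{-d}$. By \eqref{super}, $\nu(1)=\rho(\cA)\leqslant1+Q^{-\tau_N}$. Let $t_j$ be the first $t$ with $\nu(t)=1+Q^{-\tau_j}$. These times exist and increase with $j$. At $t=t_j$, every positive multiple $\by$ of $\bx(t)$ satisfies
\[
\nu\by^{[d]}-\cB\by^d=\bb:=\Big(\frac{1-t}{t}\cA_0+\eta\cE\Big)\by^d.
\]
The tensor in parentheses is $K$-balanced. If we scale $\by$ so that $\min_ib_i=1$, then $\bb\in[1,K]^n$ and the two estimates apply.
\end{proof}

\subsection{Two folding recursions}
Let $\tau$ range over a compact interval. Let $f$ be a maximum of finitely many functions $\alpha^\top\bv/|\alpha|+\text{const}$ with $1\leqslant|\alpha|\leqslant d$, formed from earlier rows. For any constant $h_i$ with $f+h_i\geqslant0$, a row with $\theta_i=0$ realizes $v_i=f+h_i$. We call it an \emph{averaging row} for $f$ with \emph{shift} $h_i$. A change of shift can be compensated in the weights of later rows, so all shifts may be chosen at the end.

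Most of our schemes begin with $\theta_1=\infty$, $\theta_2=dH$ and $S_1=S_2=\emptyset$, where $H\geqslant0$ is also a free shift. For $\tau=d(H+u)$ with $u\in[0,1]$, this gives
\begin{equation}\label{start}
v_1=\mu_1=H+u,\qquad v_2=\mu_2=H.
\end{equation}

Both recursions use the tangents of a parabola,
\[
\ell_r(u)=ru-\tfrac12r^2=\tfrac12u^2-\tfrac12(u-r)^2.
\]
In any family of these tangents, the largest at $u$ is the one with $r$ nearest to $u$. The first recursion is related to the dyadic approximation of the square in \cite{Yar}.

\begin{Lemma}\label{dyadic}
Let $R_{-1}=\{0\}$, and for $k\geqslant0$ let $R_k$ be the set of odd multiples of $2^{-k}$ in $[0,1]$. Put $g_k=\max_{r\in R_k}\ell_r$. Then, on $[0,1]$,
\[
g_{k+1}=2^{-2k-3}+\max_{-1\leqslant i<k}\tfrac12(g_k+g_i)\qquad(k\geqslant0).
\]
Hence, after \eqref{start}, each of $g_1,g_2,\ldots$ needs only one averaging row.
\end{Lemma}
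\begin{proof}
Let $h=2^{-k}$ and $u\in[jh,(j+1)h]\subset[0,1]$. The sets $R_i$ with $i<k$ together contain exactly the even multiples of $h$ in $[0,1]$. So $g_k(u)$ and $\max_{i<k}g_i(u)$ equal $\ell_{jh}(u)$ and $\ell_{(j+1)h}(u)$ in some order. Their mean is $\ell_{(j+1/2)h}(u)-h^2/8=g_{k+1}(u)-h^2/8$. Finally, $g_0=u-\frac12$ and $g_{-1}=0$ differ from $v_1$ and $v_2$ by constants.
\end{proof}

We say that a function \emph{alternates $N$ times} if it takes nonzero values of alternating signs at $N+1$ increasing points. Let $\Phi(d)=\sum_{j=1}^d\varphi(j)$, where $\varphi$ is Euler's function. The number of coprime pairs in $\{1,\ldots,d\}^2$ is $2\Phi(d)-1$, and it is at least $d^2(1-\sum_{p\text{ prime}}p^{-2})>d^2/2$. Therefore
\begin{equation}\label{phi}
\Phi(d)>d^2/4.
\end{equation}

\begin{Lemma}\label{farey}
Let $f,g$ be the values of two rows, and suppose that $\psi=g-f-a$ alternates $N\geqslant1$ times for some constant $a$. Then two further averaging rows realize functions $\tilde f,\tilde g$ such that $\tilde g-\tilde f$ alternates $N\Phi(d)$ times.
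\end{Lemma}
\begin{proof}
For a small $\gamma>0$, the intermediate value theorem gives $N+1$ increasing points at which $U=\frac12+\psi/\gamma$ is alternately $0$ and $1$. Let $0=r_0<\cdots<r_{\Phi(d)}=1$ be the fractions in $[0,1]$ with denominator at most $d$. Put
\[
\tilde f=\max_{j\text{ even}}\big(f+\gamma\ell_{r_j}(U)\big),\qquad\tilde g=\max_{j\text{ odd}}\big(f+\gamma\ell_{r_j}(U)\big).
\]
If $r_j=p/q$, the $j$th function is $((q-p)f+pg)/q$ plus a constant, so both maxima are realized by averaging rows. Where $U=r_j$, the difference $\tilde g-\tilde f$ has sign $(-1)^{j+1}$. In each of its $N$ passages between $0$ and $1$, the function $U$ visits all the $r_j$ in order.
\end{proof}

For $m,n\geqslant3$, let $N(m,n)$ be the larger of $2^{n-2}-2$ and
\[
\begin{cases}\Phi(d)^{(n-2)/2}&\text{if $n$ is even},\\ (d-1)\,\Phi(d)^{(n-3)/2}&\text{if $n$ is odd}.\end{cases}
\]
By \eqref{phi} and $d-1\geqslant d/2$, we have $N(m,n)\geqslant(d/2)^{n-2}$.

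\begin{Theorem}\label{lower}
Let $m,n\geqslant3$, $K\geqslant1$ and $0<\varepsilon<1/2$. There is a positive tensor $\cA$ of order $m$ and dimension $n$ such that $\bx$ makes $N(m,n)$ $\varepsilon$-swings for every $K$-balanced $\cA_0$. In particular, $L(m,n)\geqslant\frac\pi2N(m,n)$.
\end{Theorem}
\begin{proof}
It suffices to find a scheme in which $v_n-\max_{i<n}v_i$ alternates $N(m,n)$ times. Indeed, in Lemma \ref{transfer} the values $x_n(t_j)$ then tend alternately to $0$ and $1$ as $Q\to\infty$, uniformly in $\cA_0$. The bound on $L(m,n)$ follows from \eqref{swing} with $\cA_0=\cE$ and $\varepsilon\to0$.

For the first count, let $k=n-2\geqslant2$. Follow \eqref{start} by $g_1,\ldots,g_k$, all with the same large shift. At $u=j2^{-k}$ with $0<j<2^k$, exactly one of these functions is largest, and it is $g_k$ if and only if $j$ is odd. This gives $2^{n-2}-2$ alternations.

For the second count with $n$ even, start from \eqref{start}, where $v_1-v_2-\frac12$ alternates once. Apply Lemma \ref{farey} $(n-2)/2$ times, and give the last two rows a common shift so large that they exceed all other rows.

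For $n$ odd, start instead with $\theta_1=\theta_2=\theta_3=\infty$ and $\tau\in[0,1]$. For $1\leqslant j\leqslant d$, put $\alpha=j\mathbf e_1$, with weight $j-1/(2j)$, into $S_2$ if $j$ is even and into $S_3$ if $j$ is odd. Then $v_1=\tau/d$ and
\[
v_2=v_1+1+\max_{j\text{ even}}\ell_{1/j}(\tau),\qquad v_3=v_1+1+\max_{j\text{ odd}}\ell_{1/j}(\tau).
\]
Both exceed $v_1$, and $v_3-v_2$ alternates $d-1$ times, at the points $\tau=1/j$. This settles $n=3$. For $n\geqslant5$, apply Lemma \ref{farey} $(n-3)/2$ times and finish as in the even case.
\end{proof}

\begin{Remark}
Some restriction on the start is unavoidable. If $\bx_*$ is the positive eigenvector of $\cA$ and $\bc=\bx_*^{[d]}$ in Lemma \ref{resolvent}, then $\bx(t)$ is constant.
\end{Remark}

\subsection{Tensors with small integer entries}
The entries in Theorem \ref{lower} vary over a huge range. We now let the tensor generate these scales itself by repeated squaring. Friedland and Gaubert \cite[Section 8.3]{FG} use this device to obtain doubly exponential eigenvector components.

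\begin{Theorem}\label{small}
Fix $m\geqslant3$ and $K\geqslant1$. Let $n$ be sufficiently large and $N=\lfloor(n-2)/26\rfloor$. There is a weakly irreducible tensor $\cA$ of order $m$ and dimension $n$ with at most $3n$ nonzero entries, all in $\{1,3,16\}$, such that $\bx$ makes $2^N-1$ $\frac1{10}$-swings for every $K$-balanced $\cA_0$.
\end{Theorem}
\begin{proof}
\textit{Construction.} We give the components of $\by$ individual names and assign a quadratic form $f_w$ to each component $w$. An \emph{amplifier} of length $k$ on an existing component $p_k$ consists of new components $p_0,\ldots,p_{k-1}$ with $f_{p_j}=16p_0p_{j+1}$. Its output is $p_0$. The \emph{core} consists of the following $20N+2$ components:
\begin{itemize}
\item $s$ and $e$, with $f_s=3s^2$ and $f_e=0$;
\item an amplifier of length $4N$ on $e$, with output $r_0$;
\item \emph{gates} $r_1,\ldots,r_{3N}$, with $f_{r_{i+1}}=r_ie$;
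\item gates $g_j,a_{j+1},a'_{j+1}$ for $0\leqslant j<N$, where $a_0=r_1$, $a_0'=s$ and
\[
f_{g_j}=a_ja_j',\qquad f_{a_{j+1}}=g_jr_{3j+3},\qquad f_{a'_{j+1}}=(a_j+a_j')e;
\]
\item amplifiers of length $5N$ on $a_N$ and on $a_N'$, with outputs $P$ and $P'=y_n$.
\end{itemize}
The remaining $l\geqslant6N$ components are $z_1,\ldots,z_l$, with $f_{z_{j+1}}=z_jz_l$, where $z_0$ stands for $P+P'$. Define $(\cA\by^d)_w=w^{d-2}f_w+z_l^d$ on the core and $(\cA\by^d)_w=w^{d-2}f_w$ elsewhere, using one entry for each monomial. Every component has an arc to $z_l$, and all components can be reached from $z_l$. So $\cA$ is weakly irreducible.

For $t\in(0,1]$, any positive multiple $\by$ of $\bx(t)$ satisfies
\begin{equation}\label{gate}
\nu=b_ww^{-d}+f_ww^{-2},
\end{equation}
where $b_w=\frac{1-t}{t}(\cA_0\by^d)_w$, with $z_l^d$ added on the core. Scale $\by$ so that the minimum of $b_w$ over the core is $1$. Then $\by$ is continuous in $t$, $z_l\leqslant1$, and all $b_w\leqslant K$. Each core component satisfies $w^d\geqslant1/\nu$. Since $(\nu-3)s^d=b_s$, we always have $\nu>3$, and $\nu\leqslant4$ if $s\geqslant K$. Implied constants below depend only on $m$ and $K$.

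\textit{Estimates for all $t$.} Since $\nu>3$, equation \eqref{gate} shows that $e\leqslant K$, that each gate is at most the maximum of $K$ and its inputs, and that $z_{j+1}\leqslant\max\{K,\sqrt{z_j}\}$. In an amplifier, \eqref{gate} can be written as
\begin{equation}\label{amp}
\log\frac{p_0}{p_{j+1}}=2\log\frac{p_0}{p_j}+\vartheta_j,\qquad\vartheta_j=\log\frac{16}{\nu}+\log\Big(1+\frac{b_{p_j}}{16p_j^{d-2}p_0p_{j+1}}\Big).
\end{equation}
Here $\vartheta_j\leqslant\log(6+K)$, so $\log(p_0/p_k)=\sum_j2^{k-1-j}\vartheta_j\leqslant2^k\log(6+K)$. It follows that
\[
\log(P+P')\leqslant\max\{0,\log s\}+O(2^{5N}).
\]
At $t=1$ we have $z_l=1$ and $\nu z_{j+1}^2=z_j$, so $P+P'=\nu^{2^l-1}$. Hence $\log s\geqslant2^{6N-1}$ at $t=1$.

\textit{Choice of the times.} As $t\to0$ we have $s\to0$, so there is a last time $t_*$ with $s=K$. On $[t_*,1]$ we have $\nu\leqslant4$, and so $\vartheta_j\geqslant\log4$. There $R=\log r_0$ satisfies $2^{4N}\leqslant R=O(2^{4N})$. Thus $(\log s)/R$ passes, in order, through the values $i2^{-N}$, $1\leqslant i\leqslant2^N$. Fix the time chosen for the index $i$.

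\textit{The oscillation.} By \eqref{gate}, $\log e=O(1)$, and $\log w=\frac12\log f_w+O(1)$ for every gate $w$. Therefore $\log a_j=A_j+O(N)$ and $\log a_j'=A_j'+O(N)$, where $A_0=R/2$, $A_0'=i2^{-N}R$ and
\[
A_{j+1}=\tfrac14(A_j+A_j')+2^{-3j-4}R,\qquad A'_{j+1}=\tfrac12\max\{A_j,A_j'\}.
\]
The numbers $\delta_j=2^{3j+1}(A_j'-A_j)/R$ satisfy $\delta_0=i2^{1-N}-1$ and $\delta_{j+1}=2|\delta_j|-1$, so $\delta_N=(-1)^i$. Also $A_N,A_N'\geqslant2^{-2N-1}R\geqslant2^{2N-1}$.

By \eqref{amp}, $p_{j+1}\leqslant p_j/4$ in every amplifier. So all components of the two final amplifiers are at least $\exp(2^{2N-2})$, and the second terms of the $\vartheta_j$ contribute $o(1)$ to $\log(p_0/p_k)$ as $N\to\infty$. Thus $\log(P/a_N)$ and $\log(P'/a_N')$ both equal $(2^{5N}-1)\log(16/\nu)+o(1)$. Consequently
\[
(-1)^i\log(P'/P)\geqslant2^{N-1}-O(N),\qquad \min\{\log P,\log P'\}\geqslant2^{5N}.
\]
The core components outside these two amplifiers are at most $\exp(O(2^{4N}))$, and $z_j\leqslant\sqrt{P+P'}$ for $j\geqslant1$. Hence $x_n^2\geqslant\frac{15}{16}-o(1)$ for even $i$, and $x_n=o(1)$ for odd $i$.
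\end{proof}

\section{The length for symmetric nonnegative tensors}

\subsection{Oscillation of ratios}
Symmetry does not remove the exponential growth in the zero count of Theorem \ref{upper}. For $n\geqslant4$, put
\[
N_{\rm s}(m,n)=\max\big\{2^{n-3},\ \Phi(d)^{\lfloor(n-2)/2\rfloor}\big\}.
\]

\begin{Theorem}\label{symlower}
Let $m\geqslant3$, $n\geqslant4$, $K\geqslant1$ and $M>1$. There are a symmetric positive tensor $\cA$ and a number $\gamma>0$ with the following property. For every $K$-balanced $\cA_0$, the ratio $x_n/x_{n-1}$ is alternately above $M\gamma$ and below $\gamma/M$ at $N_{\rm s}(m,n)+1$ increasing times.
\end{Theorem}
\begin{proof}
Start from \eqref{start}. For the first count, append $g_1,\ldots,g_k$ with $k=n-2$. The difference $g_k-g_{k-1}$ is positive on $R_k$ and negative on $R_{k-1}$, so it alternates $2^{n-3}$ times. For the second count, insert an unused row if $n$ is odd, and then apply Lemma \ref{farey} $\lfloor(n-2)/2\rfloor$ times.

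Averaging rows have $\mu_i=mv_i$. Choose the shifts in the order $h_n,h_{n-1},\ldots$ and finally $H$, each sufficiently large in terms of those already chosen. The scheme is then descending on the whole interval, and $v_n-v_{n-1}-(h_n-h_{n-1})$ alternates the required number of times. Apply Lemma \ref{transfer} with $Q$ large, and take $\gamma=Q^{h_n-h_{n-1}}$.
\end{proof}

\subsection{A sublinear bound on the length}
In Theorem \ref{symlower} the oscillating components are tiny. The next theorem shows that this is forced. Its proof combines a monotone quantity that controls the speed of the curve with the fact that this quantity changes appreciably only near $n-1$ parameter values.

Let $\cA_0=\bc\circ\bc_2\circ\cdots\circ\bc_m$ with positive factors, and define the probability vector $\bp(t)$ by $p_i=c_ix_i/\bc^\top\bx$. We call $\len(\bp^{[1/2]})$ the \emph{Hellinger length} of the curve.

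\begin{Theorem}\label{symupper}
Let $n\geqslant2$, let $\cA\geqslant0$ be symmetric, and let $\cA_0$ be a $K$-balanced rank-1 tensor. With $\Lambda=5\sqrt n\log(Kn)+10$, we have
\[
\len(\bp^{[1/2]})\leqslant\Lambda/2,\qquad\len(\bx)\leqslant\sqrt K\,n^{1/4}\Lambda.
\]
\end{Theorem}
\begin{proof}
Length is lower semicontinuous under pointwise convergence, so we may assume $\cA>0$. Rescale the factors of $\cA_0$ so that $1\leqslant c_i\leqslant K$. By Lemma \ref{resolvent}, we may use $s=\log\|\by\|_m\in\mathbb R$ as the parameter. Primes now denote derivatives in $s$. Put
\[
\xi=\by/\|\by\|_m,\qquad g=\bc^\top\xi\in[1,Kn],\qquad D=-g'/g,\qquad T_i=y_i'/y_i.
\]

\textit{Step 1: the speed is controlled by $D$.} Differentiating $\log\|\by\|_m=s$ and $\log\bc^\top\by=s+\log g$ gives $\sum\xi_i^mT_i=1$ and $\sum p_iT_i=1-D$.

Let $W=\operatorname{diag}(\by)J\operatorname{diag}(\by)$. Since $\cA$ is symmetric, so is $W$. Its off-diagonal entries are nonpositive and its row sums are $dc_iy_i$. Hence $T^\top WT\geqslant d\sum c_iy_iT_i^2$. On the other hand, $WT=-\nu'\by^{[m]}$, so
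\[
T^\top WT=-\nu'\|\by\|_m^m=\mathbf1^\top WT=d\sum c_iy_iT_i.
\]
Thus $\sum p_iT_i^2\leqslant\sum p_iT_i$, and the variance $V$ of $T$ under $\bp$ satisfies $V\leqslant D(1-D)$. In particular,
\begin{equation}\label{budget}
0\leqslant V\leqslant D,\qquad\int_{\mathbb R}D\,ds\leqslant\log(Kn).
\end{equation}
The squared speed of $\bp^{[1/2]}$ is $V/4$. The squared speed of $\bx$ is the variance of $T$ under $\bx^{[2]}$. This is at most $K\sqrt n\,V$, because $x_i^2/p_i=x_i\,\bc^\top\bx/c_i\leqslant K\sqrt n$. It remains to show that $\int_{\mathbb R}\sqrt D\,ds\leqslant\Lambda$.

\textit{Step 2: a variational principle.} On $\zeta\geqslant0$, the function $\bc^\top\zeta+(\cA\zeta^m-\nu\|\zeta\|_m^m)/m$ is concave in the variables $\zeta_i^m$, since geometric means are concave. By \eqref{res} and symmetry, $\by$ is a critical point, and hence a maximizer. Put $E(\zeta)=\rho(\cA)\|\zeta\|_m^m-\cA\zeta^m$. Restricting to vectors with the same $m$-norm as $\by$, we obtain
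\begin{equation}\label{var}
g-\frac{e^{ds}}mE(\xi)\geqslant\bc^\top\zeta-\frac{e^{ds}}mE(\zeta)\qquad(\zeta\geqslant0,\ \|\zeta\|_m=1).
\end{equation}

\textit{Step 3: $E$ is comparable to a fixed quadratic form.} Let $\bu$ be the positive eigenvector of $\cA$ with $\|\bu\|_m=1$. For $I=(i_1,\ldots,i_m)$, put $w_I=\cA_Iu_{i_1}\cdots u_{i_m}$. Symmetry and the eigenvalue equation give
\[
E(\zeta)=\sum_Iw_I\Big(\frac1m\sum_k\Big(\frac{\zeta_{i_k}}{u_{i_k}}\Big)^m-\prod_k\frac{\zeta_{i_k}}{u_{i_k}}\Big).
\]
By \eqref{kober}, $q(\zeta^{[m/2]})\leqslant E(\zeta)\leqslant d\,q(\zeta^{[m/2]})$, where
\[
q(\bz)=\frac1{md}\sum_Iw_I\sum_{k<l}\big(z_{i_k}u_{i_k}^{-m/2}-z_{i_l}u_{i_l}^{-m/2}\big)^2.
\]
Note that $q(|\bz|)\leqslant q(\bz)$. Let $0=\sigma_1<\sigma_2\leqslant\cdots\leqslant\sigma_n$ be the eigenvalues of $q$, and let $Z_k$ be spanned by the first $k$ vectors of a corresponding orthonormal eigenbasis. Define $s_k$ by $\sigma_k=e^{-ds_k}$, with $s_1=\infty$ and $s_{n+1}=-\infty$. Put
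\[
\gamma_k=\max\Big\{\sum_ic_i|z_i|^{2/m}:\ \bz\in Z_k,\ \|\bz\|=1\Big\}.
\]

\textit{Step 4: $g$ is almost constant away from the $s_k$.} Let $s_{k+1}\leqslant s\leqslant s_k$. In \eqref{var}, take $\zeta=|\bz|^{[2/m]}$ with $\bz$ attaining $\gamma_k$. Since $E(\xi)\geqslant0$ and $E(\zeta)\leqslant d\sigma_k$, we get
\[
g\geqslant\gamma_k-e^{-d(s_k-s)}.
\]
For the reverse estimate, let $\bz=\xi^{[m/2]}$, which is a unit vector. If $k=n$, then $g\leqslant\gamma_n$ by definition. If $k<n$, take $\zeta=\bu$ in \eqref{var}. This gives $q(\bz)\leqslant E(\xi)\leqslant mKne^{-ds}$. Hence there is a unit vector $\hat\bz\in Z_k$ with
\[
\|\bz-\hat\bz\|^2\leqslant2\operatorname{dist}(\bz,Z_k)^2\leqslant2mKn\,e^{-d(s-s_{k+1})}.
\]
Subadditivity of $a\mapsto a^{2/m}$ yields $g\leqslant\gamma_k+Kn\|\bz-\hat\bz\|^{2/m}$. Let $\omega(s)$ be the distance from $s$ to $\{s_2,\ldots,s_n\}$. Since $(2m)^{1/m}\leqslant2$ and $d/m\geqslant\frac12$, we conclude that
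\begin{equation}\label{flat}
|g(s)-\gamma_k|\leqslant2K^2n^2e^{-\omega(s)/2}\qquad(s_{k+1}\leqslant s\leqslant s_k).
\end{equation}

\textit{Step 5: summation.} Put $h=4\log(2Kn^2)\leqslant12\log(Kn)$. The set $\{\omega\leqslant h\}$ has measure at most $2nh$. By \eqref{budget} and the Cauchy--Schwarz inequality, it contributes at most $\sqrt{24n}\log(Kn)$ to $\int\sqrt D$.

For an integer $j\geqslant0$, the set $\{h+j<\omega\leqslant h+j+1\}$ is a union of at most $2n$ intervals of length at most $1$, each inside some $[s_{k+1},s_k]$. Since $g\geqslant1$, the integral of $D$ over such an interval is at most the decrease of $g$ on it. By \eqref{flat}, this is at most $4K^2n^2e^{-(h+j)/2}=n^{-2}e^{-j/2}$. By Cauchy--Schwarz again, these sets contribute at most $2\sum_{j\geqslant0}e^{-j/4}<10$ in total.
\end{proof}

\begin{Example}\label{diag}
Let $\cA_0=\cE$, and let $\cA$ be diagonal with entries $1-Q^{-i}$, $1\leqslant i\leqslant n$. Then $y_i^d=1/(\nu-1+Q^{-i})$. Take $\nu=1+Q^{-(n-j+1/2)}$ with $1\leqslant j\leqslant n$, and let $Q\to\infty$. Both $\bx$ and $\bp^{[1/2]}$ tend to the unit vector whose last $j$ components equal $j^{-1/2}$. Hence, for large $Q$, both lengths are at least
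\[
\sum_{j=2}^n\arcsin j^{-1/2}-o(1)\geqslant2\sqrt n-3.
\]
So the Hellinger bound of Theorem \ref{symupper} is sharp up to the logarithmic factor, for every order.
\end{Example}

\section{Consequences for path following}

A \emph{tracking curve of degree $r$ with $k$ pieces} is a function $\tilde\bx$ on $[0,1]$ of the following kind. The domain is partitioned into $k$ intervals, and on each of them $\tilde\bx$ is a polynomial of degree at most $r$ in some increasing function of $t$. The Euler predictor of \cite{KLL} produces such a curve with $r=1$ and one piece per step.

\begin{Corollary}\label{steps}
Let $\cA_0$ be $K$-balanced, and let $\tilde\bx$ be a tracking curve of degree $r$ with $k$ pieces.
\begin{itemize}
\item[(i)] Suppose that $\|\tilde\bx(t)-\bx(t)\|\leqslant\frac13$ for all $t$. Then $k>N(m,n)/(r+1)$ for the tensor of Theorem \ref{lower} with $\varepsilon=\frac1{10}$, and $k\geqslant2^{\lfloor(n-2)/26\rfloor}/(r+1)$ for the tensor of Theorem \ref{small}.
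\item[(ii)] Suppose that $|\tilde x_i(t)-x_i(t)|\leqslant\frac12x_i(t)$ for all $i$ and $t$. Then $k>N_{\rm s}(m,n)/(r+1)$ for the symmetric tensor of Theorem \ref{symlower} with $M=4$.
\end{itemize}
\end{Corollary}
\begin{proof}
At the times given by the theorems, $\tilde x_n-\frac12$ in case (i), and $\tilde x_n-\gamma\tilde x_{n-1}$ in case (ii), takes nonzero values of alternating signs. A polynomial of degree at most $r$ alternates at most $r$ times, so each piece contains at most $r+1$ of these times.
\end{proof}

\begin{Remark}
Corollary \ref{steps} concerns methods that stay near the curve. It does not apply to a method that jumps over parts of it, and it is consistent with the polynomial-time result of \cite{FG}. For $\cA_0=\cE$, the swings in our examples occur at values of $t$ extremely close to $1$. Likewise, Theorem \ref{symupper} is a geometric statement and does not bound the number of Newton corrections.
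\end{Remark}

\section{Conclusions}

Although the H-eigenvector curve of \cite{KLL} has no turning points, its worst-case length is $(\Theta(m))^{n-2}$. The B\'ezout bound has the correct base for $m=3$ and the correct power of $m$ in every dimension $n\geqslant3$. For symmetric tensors and rank-1 starts with bounded entry ratio, the length is sublinear in $n$, while tracking with componentwise relative accuracy can still need exponentially many pieces.

Two questions remain open. The first is the exact base of the exponential for fixed $m\geqslant4$, which we have placed between $\max\{2,\sqrt{\Phi(m-1)}\}$ and $m-1$. The second is whether $n^{3/4}$ can be replaced by $n^{1/2}$ in the Euclidean bound for symmetric tensors.

\end{document}
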